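# Local asymptotic mixed normality and adaptive efficient estimation for diffusions observed at exit times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multidimensional diffusion is observed over a fixed horizon each time its increment leaves a small domain, and a parameter of its diffusion coefficient is to be estimated. Gobet and Stazhynski obtained a central limit theorem for a Gaussian contrast estimator in this setting and left the question of optimality open. We prove that the observations have the local asymptotic mixed normality (LAMN) property, for linear images of any domain in a class containing all bounded convex ones. We construct an estimator that attains the efficiency bound without knowing the domains, their scale or the drift. For more general stopping times the same construction gives a feasible central limit theorem with no bias. The contrast estimator turns out to be strictly inefficient on every ellipsoid grid. Moreover, in dimension at least two, the sharp variance bound for contrast estimators can be beaten by an arbitrarily large factor, provided that the parameter does more than rescale the diffusion matrix.

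**MSC 2020 subject classifications:** 62M05, 62F12, 60F05, 60G40.

**Keywords and phrases:** Exit times, diffusion coefficient, local asymptotic mixed normality, adaptive estimation, heat polynomials, caloric measure.

## 1. Introduction

**Statement of the problem.** Consider the $d$-dimensional process
$$S_t=S_0+\int_0^t b_r\,dr+\int_0^t\sigma(r,S_r,\xi^\star)\,dB_r,\tag{1.1}$$
with an unknown parameter $\xi^\star\in\mathbb R^q$. One trajectory is recorded on a fixed interval $[0,T]$, at $N^n_T$ stopping times. In the basic example, a new observation is made when the increment of $S$ leaves a domain of diameter of order $\varepsilon_n\to0$. The waiting times then carry information on $\xi^\star$, and the increments are far from Gaussian.

Gobet and Stazhynski [14] minimize a weighted Gaussian contrast. They prove consistency and an error expansion for general grids, where the limit is in general biased. For exit times from ellipsoids they obtain a centered central limit theorem (CLT) [14, Theorem 3.4]. For $q=1$ they also compute the infimum $V_T^{opt.}$ of the variance of their estimator over grids without bias [14, Theorem 3.5]. In their Section 2.1 they leave open the optimality problem for given observations, and suggest that knowing the sampling rule would improve the accuracy. We solve this problem for a class of exit times, and show that for this class knowledge of the rule brings no asymptotic gain.

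**Literature background.** On deterministic grids, contrast estimators are analyzed in [9], and the LAMN property is proved in [5] for $d=1$ and in [12] for general $d$. In [10] each observation time may be chosen from the previous observations. In these experiments the increments remain approximately Gaussian.

For endogenous times, limit theorems for realized volatility are given in [7, 8, 21]. Bias corrections appear in [21] and, for covariation, in [25]. Passage times are used to estimate volatility in [2]. Londoño [22] estimates scalar diffusions from exit data by recursive moment methods, over a growing horizon. Recently, Newton and Vega Coso [23] obtained nonparametric minimax rates and Fisher information estimates for independent exits of a scalar diffusion from a fixed interval. We know of no earlier LAMN theorem or efficient estimator for the multidimensional exit time experiment of [14].

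Several of our tools are borrowed. Moment conditions from optional stopping are used in [26], and heat polynomials are studied in [27]. Approximating a score by a growing family of estimating functions is a classical idea [4, 18]. We use Le Cam's one-step method with a discretized pilot [20] and Zinkevich's online gradient inequality [28]. Lemma A.2 rests on Glaeser's inequality [11], and Lemma A.3 is a boundary $L^2$ relative of the Runge theorem for the heat equation [17]. Appendix C adapts the lacunary constructions of conformal mapping theory [24].

**Our contributions.**

- For general stopping grids and all $d,q$, we construct estimators with a centered mixed normal limit and an observable standardization (Theorem 3.1). No symmetry of the grid is needed.
- For exit times we prove the LAMN property, and show that one estimator, which does not use the sampling rule, is efficient (Theorems 3.2 and 3.3).
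- Throughout the setting of [14, Theorem 3.4], its covariance is strictly smaller than that of the contrast estimator, whatever the weight in the contrast (Theorem 3.4).
- If $d\ge2$ and the parameter changes the shape of the diffusion matrix, the infimum of the variance over exit grids is zero (Theorem 3.5).

The efficiency bound is proved for Markovian models and pure exit times. For grids that also involve an independent clock we prove the CLT only.

**Outline of the paper.** Section 2 contains the assumptions and the estimators. The results are stated in Section 3 and proved in Section 4. The appendices treat the exit law, the verification of the grid assumption, and the domains used in Theorem 3.5.

## 2. The model

In (1.1), $B$ is a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, $S_0$ is fixed, and $\xi^\star$ is interior to a compact convex set $\Xi\subset\mathbb R^q$. Put $c=\sigma\sigma^{\mathsf T}$, $c_t(\xi)=c(t,S_t,\xi)$ and $c_t=c_t(\xi^\star)$. Let $\dot c_t[v]$ be the derivative of $c_t(\cdot)$ at $\xi^\star$ in the direction $v$. Replacing $B$ by $\int c^{-1/2}\sigma\,dB$, we take $\sigma=c^{1/2}$. Processes and grids are continued, unobserved, after $T$.

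We write $a:a'=\operatorname{Tr}(aa')$ and $\mu[f]=\int f\,d\mu$. Norms of matrices are Euclidean, $\nabla$ without index acts on the space variable, and constants $C$ may change from line to line.

$(\mathbf H_S)$: The function $c$ is bounded, uniformly elliptic, Lipschitz in $t$, and $\mathcal C^2$ in $(x,\xi)$. Its first and second derivatives in $(x,\xi)$ are bounded, and the first ones are uniformly continuous in all variables. The drift $b$ is progressively measurable and bounded.

$(\mathbf H_\xi)$: Almost surely, for every $v\neq0$, the function $t\mapsto\dot c_t[v]$ is not identically zero on $[0,T]$.

### 2.1. Random observation grids

For each $n$ let $0=\tau_0<\tau_1<\cdots$ be finite stopping times, and let $N=N_T^n=\min\{i:\tau_i\ge T\}$. The data are $(\tau_i\wedge T,S_{\tau_i\wedge T})_{i\le N}$. We usually omit the index $n$. Given $\varepsilon=\varepsilon_n\to0$, set
$$\theta_i=\varepsilon^{-2}(\tau_i-\tau_{i-1}),\qquad X^i_s=\varepsilon^{-1}(S_{\tau_{i-1}+\varepsilon^2s}-S_{\tau_{i-1}}),\qquad Y_i=(\theta_i,X^i_{\theta_i}).$$

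$(\mathbf H_{\mathcal T})$: There are constants $C,\eta>0$, a weakly continuous process $(\mu_t)$ of probability measures in the variables $(s,x)\in\mathbb R_+\times\mathbb R^d$, and filtrations $\mathcal G^n_i\subset\mathcal F_{\tau_i}$ to which $(\tau_i,S_{\tau_i},\mu_{\tau_i})$ is adapted, with the following properties. We write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal G_i^n]$.

1. Each $\mu_t$ is the law of $(\theta,c_t^{1/2}W_\theta)$, for a Brownian motion $W$ and a stopping time $\theta$ on an auxiliary filtered space. Moreover $\mu_t[e^{s/C}]\le C$ and $\mu_t[s\wedge1]\ge1/C$.
2. For large $n$, on $\{\tau_{i-1}<T\}$, we have $\mathbb E_{i-1}e^{\theta_i/C}\le C$, and the law of $Y_i$ given $\mathcal G^n_{i-1}$ is within $C\varepsilon^\eta$ of $\mu_{\tau_{i-1}}$ in the bounded Lipschitz distance.

We put $m_t=\mu_t[s]$. The main examples are grids of the type considered in [13, 14]:
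$$\tau_i=\inf\{t>\tau_{i-1}:S_t-S_{\tau_{i-1}}\notin\varepsilon D^n_{\tau_{i-1}}\}\wedge\big(\tau_{i-1}+\varepsilon^2\zeta_{\tau_{i-1}}(U_{n,i})\big).\tag{2.1}$$
Here the $U_{n,i}$ are i.i.d. uniform variables, which we include in $\mathcal F_0$. They are independent of a subfiltration for which $B$, $b$, the domains and the clock $\zeta$ are progressively measurable. The clock takes values in $(0,\infty]$.

Fix $C_0\geq1$. Let $\mathcal D$ be the class of open sets $D$ with $B(0,1/C_0)\subset D\subset B(0,C_0)$ such that $B(y,r)\setminus D$ contains a ball of radius $r/C_0$ for all $y\in\partial D$ and $r\le1$. We equip $\mathcal D$ with the metric $\|\delta_D-\delta_{D'}\|_\infty$, where $\delta_D$ is the signed distance to $\partial D$, positive inside.

**Proposition 2.1.** *Assume $(\mathbf H_S)$. Let $D^n_t$ and $D_t$ take values in $\mathcal D$, with $D_t$ continuous in $t$ and $\|\delta_{D^n_t}-\delta_{D_t}\|_\infty\le C\varepsilon^{\eta_0}$ for some $\eta_0>0$. Suppose that the law of $\zeta_t(U)$, for $U$ uniform, is weakly continuous in $t$ and gives mass at least $1/C$ to $[1/C,\infty]$. Then (2.1) satisfies $(\mathbf H_{\mathcal T})$, with $\theta$ the minimum of the exit time of $c_t^{1/2}W$ from $D_t$ and an independent copy of $\zeta_t(U)$.*

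The proof is in Appendix B. We call $D$ *regular* if it is a bounded connected Lipschitz domain containing $0$, it satisfies a uniform exterior ball condition, and $\mathbb R^d\setminus\bar D$ has no bounded component. Bounded convex open sets containing $0$ are regular. So are bounded $\mathcal C^2$ domains with connected boundary that contain $0$.

$(\mathbf H_D)$: The grid is as in Proposition 2.1, with $\zeta=\infty$ and $D_t=A_tD$. The domain $D$ is regular, and $A_t$ is a continuous adapted matrix process, bounded and with bounded inverse.

**Remark 2.2.** Say that assumptions hold *locally* if, for each $\delta>0$, they hold for another model on the same space which agrees with the given one on an event of probability at least $1-\delta$. Agreement means the same $S$ and $\mu$ on $[0,T]$, the same data for large $n$, and the same function $c$ near $\{(t,S_t):t\le T\}\times\Xi$. Convergence in probability and stable convergence pass from these models to the given one. In the setting of [14, Theorem 3.4], $(\mathbf H_S)$ and $(\mathbf H_D)$ hold locally with $D$ the unit ball (Appendix B), and $(\mathbf H_\xi)$ follows from the invertibility of the Hessian assumed there.

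### 2.2. Sequence of estimators

Fix a base point $(t,y,\xi)$, at which $c$ and its derivatives are evaluated. The heat polynomials $H_\alpha$, $\alpha\in\mathbb N^d$, are defined by
$$\exp\Big(\lambda\cdot x-\frac s2\lambda^{\mathsf T}c\lambda\Big)=\sum_\alpha H_\alpha(s,x)\frac{\lambda^\alpha}{\alpha!}.$$
They satisfy $H_\alpha(0,x)=x^\alpha$. They form a basis of the *caloric* polynomials, that is, those annihilated by $\mathcal L=\partial_s+\frac12c:\nabla^2$. By optional stopping, $H_\alpha(\theta,c^{1/2}W_\theta)$ is centered for $\alpha\ne0$ and any stopping time with an exponential moment. Define also
$$G_{\alpha j}=-\partial_{\xi_j}H_\alpha=\frac s2\,\partial_{\xi_j}c:\nabla^2H_\alpha,$$
$$R_\alpha=\sum_{l=1}^d\Big(s\,x_l\,g_{\alpha l}-\frac{s^2}2(c\nabla g_{\alpha l})_l\Big),\qquad g_{\alpha l}=\frac12\partial_{y_l}c:\nabla^2H_\alpha .$$
Since $g_{\alpha l}$ is caloric,
$$\mathcal LR_\alpha=\frac12\sum_lx_l\,\partial_{y_l}c:\nabla^2H_\alpha.\tag{2.2}$$
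Thus $R_\alpha$ compensates the variation of $c$ between two observations. Under $(s,x)\mapsto(r^2s,rx)$, the polynomials $H_\alpha$ and $G_{\alpha j}$ are homogeneous of degree $|\alpha|$, and $R_\alpha$ of degree $|\alpha|+1$. We write $H^k,G^k,R^k$ for the arrays whose rows are indexed by $1\le|\alpha|\le k$.

Fix a maximal degree $K\in\{2,3,\dots,\infty\}$. For a trial scale $e\in(0,1]$ and a trial value $\xi$, put
$$r(e)=3+\log(1/e),\qquad k(e)=K\wedge\lceil\log r(e)\rceil.$$
Let $\mathsf H_i,\mathsf G_i,\mathsf R_i$ be the values of $H^{k(e)},G^{k(e)},R^{k(e)}$, with base point $(\tau_{i-1},S_{\tau_{i-1}},\xi)$, at
$$\big(e^{-2}(\tau_i-\tau_{i-1}),\ e^{-1}(S_{\tau_i}-S_{\tau_{i-1}})\big).$$
Weight matrices with $q$ columns are computed recursively:
$$w_1=0,\qquad w_{i+1}=\Pi\big(w_i-2e(\mathsf H_i\mathsf H_i^{\mathsf T}w_i-\mathsf G_i)\big),\tag{2.3}$$
where $\Pi$ is the projection onto the ball $\{|w|\le r(e)\}$. Set
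$$Z^n(e,\xi)=\sum_{i<N}w_i^{\mathsf T}(\mathsf H_i-e\mathsf R_i),\qquad I^n(e,\xi)=\sum_{i<N}w_i^{\mathsf T}\mathsf H_i\mathsf H_i^{\mathsf T}w_i .$$
We start from a pilot estimator.

$(\mathbf H_P)$: An estimator $\xi^n$ is given such that $\varepsilon_n^{-1}(\xi^n-\xi^\star)$ is tight.

For the grids (2.1), under the conditions on the model in [14, Theorem 3.2], the contrast estimator is such a pilot. Indeed, the oscillations of $S$ between observations are $O(\varepsilon)$, and $\varepsilon^2N$ converges in probability by Lemma 4.1. So that theorem applies with $\rho_N=1$, and its leading term is $O_{\mathbb P}(\varepsilon)$.

Let $\bar e=2^{-\lfloor\frac12\log_2N\rfloor}$, and let $\bar\xi$ be a point of $\Xi\cap\bar e\,\mathbb Z^q$ nearest to $\xi^n$. Our estimator is
$$\hat\xi^{n,K}=\bar\xi+I^n(\bar e,\bar\xi)^{-1}Z^n(\bar e,\bar\xi),\tag{2.4}$$
with $\hat\xi^{n,K}=\xi^n$ when this is undefined. It uses only the data, the pilot and the function $c$.

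## 3. Main results

For a random matrix $V$, the notation $\mathcal N(0,V)$ stands for $V^{1/2}$ times an independent standard Gaussian vector. Stable convergence is relative to $\mathcal F_T$.

### 3.1. A CLT without bias

With base point $(t,S_t,\xi^\star)$, define
$$\Gamma^k_t=\mu_t[H^k(H^k)^{\mathsf T}],\qquad w^k_t=(\Gamma^k_t)^{-1}\mu_t[G^k],\qquad h^k_t=(w^k_t)^{\mathsf T}H^k,\qquad J^k_t=\mu_t[h^k_t(h^k_t)^{\mathsf T}].$$
The inverse exists by Lemma 4.2. By construction,
$$\mu_t[H^k(h^k_t)^{\mathsf T}]=\mu_t[G^k].\tag{3.1}$$
Hence, for $k\le k'$, $h^k_t$ is the orthogonal projection of $h^{k'}_t$ onto the span of $H^k$ in $L^2(\mu_t)$. In particular $J^k_t$ increases with $k$. We denote its limit by $J_t^\infty$ when it is finite, and put
$$\mathcal I^K=\int_0^T\frac{J^K_t}{m_t}\,dt,\qquad V^{(K)}=\Big(\int_0^T\frac{dt}{m_t}\Big)(\mathcal I^K)^{-1}.$$
The rows of $\mu_t[G^2]v$ with $|\alpha|=2$ are the entries of $m_t\dot c_t[v]$. So $\mathcal I^K$ is positive definite under $(\mathbf H_\xi)$.

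**Theorem 3.1.** *Assume $(\mathbf H_S)$, $(\mathbf H_\xi)$, $(\mathbf H_{\mathcal T})$ and $(\mathbf H_P)$. If $K=\infty$, assume also that $J^\infty$ is a.s. finite and continuous on $[0,T]$. Then, stably in law,*
$$\sqrt{N^n_T}\,(\hat\xi^{n,K}-\xi^\star)\to\mathcal N(0,V^{(K)}),\qquad I^n(\bar e,\bar\xi)^{1/2}(\hat\xi^{n,K}-\xi^\star)\to\mathcal N(0,\mathrm{Id}_q).$$
*It is enough that $(\mathbf H_S)$, $(\mathbf H_{\mathcal T})$ and the condition on $J^\infty$ hold locally.*

### 3.2. LAMN property and efficiency for exit times

Assume $(\mathbf H_D)$. Equip $\mathcal E=(0,\infty)\times\partial D$ with the product of Lebesgue and surface measures. Let $p_a$ be the density on $\mathcal E$ of the exit time and position of $a^{1/2}W$ from $D$. With $a_t(\xi)=A_t^{-1}c_t(\xi)(A_t^{-1})^{\mathsf T}$, the Fisher information of one exit is
$$F_t=\int_{\mathcal E}\frac{\nabla_\xi p_{a_t(\xi)}\,(\nabla_\xi p_{a_t(\xi)})^{\mathsf T}}{p_{a_t(\xi)}}\bigg|_{\xi=\xi^\star}.$$

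**Theorem 3.2.** *Under $(\mathbf H_S)$ and $(\mathbf H_D)$, the process $F$ is finite and continuous, and $J^\infty_t=F_t$. If $\dot c_t[v]\ne0$, then $v^{\mathsf T}J^k_tv<v^{\mathsf T}F_tv$ for every finite $k$.*

To speak of likelihoods we must specify the model under every parameter value.

$(\mathbf H_M)$: $(\mathbf H_D)$ holds with $D^n_t=D_t$, $A_t=A(t,S_t)$ and $b_t=b(t,S_t)$. The function $A$ is continuous and bounded with bounded inverse, and $b$ is bounded and Lipschitz. These functions and the domain $D$ do not vary with $\xi$.

Let $\mathbb P^n_\xi$ be the law of the data, including $S_T$, when the parameter is $\xi$. The next theorem is our main result.

**Theorem 3.3.** *Assume $(\mathbf H_S)$, $(\mathbf H_\xi)$ and $(\mathbf H_M)$. Take $K=\infty$ and put*
$$\Delta_n=\varepsilon_nZ^n(\varepsilon_n,\xi^\star),\qquad\mathcal I_n=\varepsilon_n^2I^n(\varepsilon_n,\xi^\star),\qquad\mathcal I=\int_0^T\frac{F_t}{m_t}\,dt .$$

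*(i) The LAMN property holds at $\xi^\star$. For every bounded sequence $(u_n)$,*
$$\log\frac{d\mathbb P^n_{\xi^\star+\varepsilon_nu_n}}{d\mathbb P^n_{\xi^\star}}=u_n^{\mathsf T}\Delta_n-\frac12u_n^{\mathsf T}\mathcal I_nu_n+o_{\mathbb P}(1),$$
*where $\mathcal I_n\to\mathcal I$ in probability and $\Delta_n\to\mathcal N(0,\mathcal I)$ stably.*

*(ii) Under $(\mathbf H_P)$, $\ \varepsilon_n^{-1}(\hat\xi^{n,\infty}-\xi^\star)=\mathcal I_n^{-1}\Delta_n+o_{\mathbb P}(1)$.*

*(iii) Let $\ell\ge0$ be bounded, continuous and even, with convex sublevel sets. Every sequence of estimators $\tilde\xi^n$, even one that uses $D,A,b$ and $\varepsilon_n$, satisfies*
$$\lim_{M\to\infty}\liminf_n\sup_{|u|\le M}\mathbb E^n_{\xi^\star+\varepsilon_nu}\,\ell\big(\varepsilon_n^{-1}(\tilde\xi^n-\xi^\star)-u\big)\ \ge\ \mathbb E\,\ell\big(\mathcal N(0,\mathcal I^{-1})\big).$$
*Under $(\mathbf H_P)$, equality holds for $\hat\xi^{n,\infty}$.*

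### 3.3. Comparison with the Gaussian contrast

**Theorem 3.4.** *In the setting of [14, Theorem 3.4], let $V_T$ be the asymptotic covariance of $\sqrt{N^n_T}(\xi^n-\xi^\star)$ for the contrast estimator with any weight $\omega$. Then Theorem 3.1 applies for every $K\le\infty$, and a.s.*
$$V_T\ge V^{(2)}\ge V^{(3)}\ge\cdots,$$
*while $V^{(K)}-V^{(\infty)}$ is positive definite for every finite $K$.*

**Example.** Let $d=q=1$, $c=e^\xi$ and $D=(-1,1)$. Formula (3.13) of [14] gives $V_T^{opt.}=2/3$ for every weight. The exit time $\theta$ of $W$ from $D$ has mean $1$ and variance $2/3$. Its image series gives
$$\mathbb E\theta^{-1}=2\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^2}=1.8319\ldots,\qquad\mathbb E\theta^{-2}=6\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^4}=5.9336\ldots$$
The Cramér–Rao inequality for $\theta-1/(3\theta)$ in the scale family $e^{-\xi}\theta$ yields $F_t>1.72$. Hence $V^{(\infty)}<0.582<V_T^{opt.}$.

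### 3.4. No uniform lower bound on the limit variance

In higher dimension the gain can be arbitrarily large.

**Theorem 3.5.** *Assume $(\mathbf H_S)$ and $(\mathbf H_\xi)$, with $q=1$ and $d\ge2$. Let $\Omega_0$ be the event that $\dot c_t[1]$ is not a scalar multiple of $c_t$ for some $t\le T$. There are regular domains $D^{[j]}$, finite degrees $K_j$, and a random variable $\Theta$ finite a.s. on $\Omega_0$, such that the exit grid with $D^n_t=D_t=c_t^{1/2}D^{[j]}$ satisfies*
$$V^{(\infty)}\le V^{(K_j)}\le\Theta/j,\qquad j\ge1 .$$
*In particular $V^{(\infty)}/V_T^{opt.}\to0$ a.s. on $\Omega_0$ as $j\to\infty$.*

There is no conflict with [14, Theorem 3.5], which concerns contrast estimators only. As with the nearly optimal grids of that theorem, the design here depends on $\xi^\star$. The estimator does not use the design.

## 4. Proofs of the main results

Throughout, $(\mathbf H_S)$ and $(\mathbf H_{\mathcal T})$ are in force. We write $O(\varepsilon^{a-})$ for a quantity bounded by a deterministic sequence that is $O(\varepsilon^{a'})$ for every $a'<a$. Unspecified sums run over $1\le i\le N$. Note that $\{i\le N\}\in\mathcal G^n_{i-1}$.

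An array $P=(P_i)$ of polynomials in $(s,x)$ is *tame* if the degrees are $O(\log\log(1/\varepsilon))$ and the coefficients of $P_i$ are $\mathcal G^n_{i-1}$-measurable and $O(\varepsilon^{0-})$, uniformly in $i$. Sums, products and derivatives of tame arrays are tame. The coefficients of $H^k,G^k,R^k$ are at most $(Ck)^{Ck}$, so these arrays are tame when $k=O(\log\log(1/\varepsilon))$. The same bound holds for the $\xi$-derivatives used below.

For $r=\tau_{i-1}+\varepsilon^2s\in(\tau_{i-1},\tau_i]$, put $P(r)=P_i(s,X^i_s)$ and $\varphi(r)=\tau_{i-1}$. The operator $\mathcal L$ acts on $P_i$ with the matrix $c_{\tau_{i-1}}$. If $P_i(0,0)=0$, Itô's formula reads
$$\varepsilon\sum_{i\le j}P_i(Y_i)=\int_0^{\tau_j}\nabla P(r)^{\mathsf T}dS_r+\frac1\varepsilon\int_0^{\tau_j}\Big(\mathcal LP(r)+\frac12(c_r-c_{\varphi(r)}):\nabla^2P(r)\Big)dr.\tag{4.1}$$

**Lemma 4.1.** *Let $t\le T$, and let $P,P'$ be tame.*

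*(i) $\mathbb EN\le C\varepsilon^{-2}$. With $E_i=1+\theta_i+\sup_{s\le\theta_i}|X^i_s|$, the event $\Omega_n=\{\max_{i\le N}E_i\le\log^2\varepsilon\}$ has probability tending to one. On it, $\sup_{r\le\tau_N}|P(r)|=O(\varepsilon^{0-})$.*

*(ii) $\varepsilon^2\sum_{\tau_{i-1}<t}\big(P_i(Y_i)-\mu_{\tau_{i-1}}[P_i]\big)=o_{\mathbb P}(1)$.*

*(iii) For every continuous process $g$, $\ \varepsilon^2\sum_{\tau_{i-1}<t}g_{\tau_{i-1}}\to\int_0^tg_r\,m_r^{-1}dr$ in probability.*

*(iv) If $P_i,P_i'$ are caloric and vanish at the origin, then*
$$\int_0^t\nabla P(r)^{\mathsf T}c_r\nabla P'(r)\,dr=\varepsilon^2\sum_{\tau_{i-1}<t}\mu_{\tau_{i-1}}[P_iP_i']+o_{\mathbb P}(1).$$

*Proof.* (i) For large $n$ we have $\mathbb E_{i-1}(\theta_i\wedge1)\ge1/C$, while $\varepsilon^2\sum(\theta_i\wedge1)\le T+\varepsilon^2$. This bounds $\mathbb EN$. The exponential martingale inequality on $[0,x/C]$ and the tail of $\theta_i$ give $\mathbb P(E_i>x\mid\mathcal G^n_{i-1})\le Ce^{-x/C}$. A union bound gives $\mathbb P(\Omega_n)\to1$. Finally, $(\log^2\varepsilon)^{C\log\log(1/\varepsilon)}=O(\varepsilon^{0-})$.

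(ii) The same tail bound holds under $\mu_t$. So moments of order $k$ are at most $(Ck)^k$ under both laws, and $P_i$ has second moment $O(\varepsilon^{0-})$ under both. Cut $P_i$ off smoothly at radius $\log^2\varepsilon$. The truncated function has bounded Lipschitz norm $O(\varepsilon^{0-})$. By Cauchy–Schwarz, the remainder contributes less than any power of $\varepsilon$. Thus $\mathbb E_{i-1}P_i(Y_i)-\mu_{\tau_{i-1}}[P_i]=O(\varepsilon^{\eta-})$. The compensated sum has variance $\varepsilon^4\,\mathbb EN\,O(\varepsilon^{0-})\to0$.

(iii) By the tail bound, the moments of $\mu_t$ are continuous in $t$. Part (ii) with $P_i=s$ gives $\varepsilon^2\sum_{\tau_{i-1}<t}m_{\tau_{i-1}}\to t$. Now approximate $g/m$ uniformly by step functions.

(iv) Apply (4.1) to $PP'$, up to the first grid time after $t$, and multiply by $\varepsilon$. We have $\mathcal L(P_iP_i')=\nabla P_i^{\mathsf T}c_{\tau_{i-1}}\nabla P'_i$. On $\Omega_n$, the other integrands and $c_r-c_{\varphi(r)}$ are $O(\varepsilon^{1-})$, and the overshoot over $t$ is $O(\varepsilon^{2-})$. Conclude by (ii). ∎

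**Lemma 4.2.** *For fixed $k$, the matrices $\Gamma^k_t$ are uniformly positive definite. Hence $w^k_t$ and $J^k_t$ are bounded and continuous.*

*Proof.* By $(\mathbf H_{\mathcal T})$-1 there is a constant $s_0>0$ with $\mathbb P(\theta\ge s_0)\ge s_0$. For a unit vector $w$ and $h=w^{\mathsf T}H^k$, set
$$Q_{w,c}=\int_0^{s_0}|c^{1/2}\nabla h(s,c^{1/2}W_s)|^2ds.$$
This is a.s. positive, because $\nabla h$ is a nonzero polynomial. It is continuous in $(w,c)$, which ranges over a compact set. So there is $\delta>0$ with $\mathbb P(Q_{w,c}\le\delta)\le s_0/2$ for all $(w,c)$. Itô's isometry gives $\mu_t[h^2]\ge\mathbb E[Q_{w,c_t}\mathbf 1_{\theta\ge s_0}]\ge\delta s_0/2$. ∎

### 4.1. Proof of Theorem 3.1

If $K=\infty$, we write $o_{n,k}(1)$ for variables that tend to zero in probability when first $n\to\infty$ and then $k\to\infty$. If $K<\infty$, we take $k=K$, and the symbol means $o_{\mathbb P}(1)$. Put
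$$\delta_k=\sup_{t\le T}\operatorname{Tr}(J^K_t-J^k_t).$$
For $K=\infty$, Dini's theorem gives $\delta_k\to0$ a.s. Let $h^k$ be the tame array $(h^k_{\tau_{i-1}})$, and define
$$M^{n,k}_t=\int_0^t\nabla h^k(r)^{\mathsf T}c_r^{1/2}dB_r .$$

**Proposition 4.3.** *Assume the condition on $J^\infty$ if $K=\infty$. Let $e=e_n$ and $\xi_n=\xi^\star+\varepsilon u_n$ be deterministic, with $u_n$, $e/\varepsilon$ and $\varepsilon/e$ bounded. Then*
$$\varepsilon^2I^n(e,\xi_n)=\mathcal I^K+o_{\mathbb P}(1),\qquad\varepsilon Z^n(e,\xi_n)=M^{n,k}_T-\mathcal I^Ku_n+o_{n,k}(1).$$
*For fixed $k$, $M^{n,k}_T\to\mathcal N(0,\mathcal I^k)$ stably.*

*Proof.* Let $k_n=k(e)$. Let $H_i,G_i,R_i$ be the polynomial arrays $H^{k_n},G^{k_n},R^{k_n}$ with base point $(\tau_{i-1},S_{\tau_{i-1}},\xi^\star)$. Put
$$\Lambda=\operatorname{diag}\big((\varepsilon/e)^{|\alpha|}\big),\qquad\tilde w_i=\Lambda w_i,\qquad h_i=\tilde w_i^{\mathsf T}H_i.$$
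The array $h$ is tame, since $w_i$ depends only on the observations up to $\tau_{i-1}$. On $\Omega_n$, homogeneity and Taylor's formula in $\xi$ give
$$\begin{gathered}\Lambda^{-1}\mathsf H_i=(H_i-\varepsilon G_iu_n)(Y_i)+O(\varepsilon^{2-}),\\ \Lambda^{-1}\mathsf G_i=G_i(Y_i)+O(\varepsilon^{1-}),\qquad\Lambda^{-1}e\mathsf R_i=\varepsilon R_i(Y_i)+O(\varepsilon^{2-}).\end{gathered}\tag{4.2}$$
Adding the term $i=N$ changes $\varepsilon Z^n$ and $\varepsilon^2I^n$ by $o_{\mathbb P}(1)$, and we do so.

**Step 1: the recursion learns the optimal weights.** The recursion (2.3) is projected gradient descent, with step $e$, for the convex functions $f_i(w)=|w^{\mathsf T}\mathsf H_i|^2-2\operatorname{Tr}(w^{\mathsf T}\mathsf G_i)$. For $|w|\le r(e)$, convexity and the contraction property of $\Pi$ give
$$f_i(w_i)-f_i(w)\le\frac{|w_i-w|^2-|w_{i+1}-w|^2}{2e}+\frac e2|\nabla_w f_i(w_i)|^2.$$
Fix a partition $0=t_0<\dots<t_L=T$. For $\tau_{i-1}\in[t_j,t_{j+1})$ take $w=\Lambda^{-1}w^k_{t_j}$, completed with zero rows. This matrix lies in the ball for large $n$. Sum over $i$ and multiply by $\varepsilon^2$. The first term telescopes on each interval, so on $\Omega_n$ the right side is at most $(L+\varepsilon^2N)\,O(\varepsilon^{1-})$.

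Put $\bar f_t(w)=\mu_t\big[|w^{\mathsf T}H^{k_n}|^2-2\operatorname{Tr}(w^{\mathsf T}G^{k_n})\big]$. By (4.2) and Lemma 4.1(ii)–(iii),
$$\varepsilon^2\sum\bar f_{\tau_{i-1}}(\tilde w_i)\le\sum_j\int_{t_j}^{t_{j+1}}\bar f_t(w^k_{t_j})\frac{dt}{m_t}+o_{\mathbb P}(1).$$
For the right side, the lemma is applied to the entries of $H^k(H^k)^{\mathsf T}$ and $G^k$, with $w^k_{t_j}$ taken outside the sum. As the mesh tends to zero, the sum of integrals tends a.s. to $-\operatorname{Tr}\mathcal I^k$. Therefore
$$\varepsilon^2\sum\big(\bar f_{\tau_{i-1}}(\tilde w_i)+\operatorname{Tr}J^k_{\tau_{i-1}}\big)\le o_{\mathbb P}(1).$$
By (3.1),
$$\bar f_t(w)=\mu_t\big[|w^{\mathsf T}H^{k_n}-h^{k_n}_t|^2\big]-\operatorname{Tr}J^{k_n}_t,\qquad\mu_t\big[|h^{k_n}_t-h^k_t|^2\big]=\operatorname{Tr}(J^{k_n}_t-J^k_t)\le\delta_k.$$
It follows that
$$\varepsilon^2\sum\mu_{\tau_{i-1}}\big[|h_i-h^k_{\tau_{i-1}}|^2\big]\le4\delta_k\,\varepsilon^2N+o_{\mathbb P}(1)=o_{n,k}(1).\tag{4.3}$$

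**Step 2: the information.** By (3.1), $\mu_{\tau_{i-1}}[\tilde w_i^{\mathsf T}G_i]=\mu_{\tau_{i-1}}[h_i(h^{k_n}_{\tau_{i-1}})^{\mathsf T}]$. Lemma 4.1(ii)–(iii), (4.3) and Cauchy–Schwarz show that both
$$\varepsilon^2\sum(h_ih_i^{\mathsf T})(Y_i)\qquad\text{and}\qquad\varepsilon^2\sum\tilde w_i^{\mathsf T}G_i(Y_i)$$
equal $\mathcal I^k+o_{n,k}(1)$. They do not depend on $k$, so both converge to $\mathcal I^K$. With (4.2), this proves the claim on $I^n$ and gives
$$\varepsilon Z^n(e,\xi_n)=\varepsilon\sum(h_i-\varepsilon\tilde w_i^{\mathsf T}R_i)(Y_i)-\mathcal I^Ku_n+o_{\mathbb P}(1).$$

**Step 3: the martingale approximation.** Apply (4.1) to $P_i=h_i-\varepsilon\tilde w_i^{\mathsf T}R_i$. On $\Omega_n$,
$$c_r-c_{\varphi(r)}=\varepsilon\sum_l(X^i_s)_l\,\partial_{y_l}c(\tau_{i-1},S_{\tau_{i-1}},\xi^\star)+O(\varepsilon^{2-}).$$
By (2.2), the terms of order $\varepsilon$ cancel in the last integrand of (4.1), which is therefore $O(\varepsilon^{2-})$. The contribution of $\varepsilon\tilde w_i^{\mathsf T}R_i$ to the first integrand is $O(\varepsilon^{1-})$. Hence
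$$\varepsilon\sum P_i(Y_i)=\int_0^T\nabla h(r)^{\mathsf T}dS_r+o_{\mathbb P}(1).$$
By Lemma 4.1(iv) and (4.3), $\int_0^T|\nabla h(r)-\nabla h^k(r)|^2dr=o_{n,k}(1)$. Lenglart's inequality then allows us to replace $h$ by $h^k$, with an error $o_{n,k}(1)$.

**Step 4: absence of bias.** For $|\alpha|=1$, $H_\alpha$ is a coordinate of $x$ and $G_\alpha=0$. So (3.1) gives $\mu_t[h^k_tx^{\mathsf T}]=0$. By Lemma 4.1(iii)–(iv), in probability,
$$\langle M^{n,k}\rangle_t\to\int_0^t\frac{J^k_r}{m_r}dr,\qquad\int_0^t\nabla h^k(r)^{\mathsf T}c_r\,dr\to0 .$$
The first limit shows that $\nabla h^k(\cdot)$ is bounded in probability in $L^2(0,T)$. Approximation by step functions extends the second to $\int_0^t\nabla h^k(r)^{\mathsf T}c_rg_r\,dr\to0$, for every bounded measurable process $g$. The choice $g=c^{-1}b$ removes the drift from $\int(\nabla h^k)^{\mathsf T}dS$ and completes the expansion of $Z^n$. The choice $g=c^{-1/2}$ gives $\langle M^{n,k},B\rangle_t\to0$.

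Brownian stochastic integrals whose brackets converge in probability to an absolutely continuous process, and whose brackets with $B$ tend to zero, converge stably to the corresponding centered mixed normal law [15, Theorem IX.7.3]. This gives the last claim. ∎

We now prove the theorem. We have $\varepsilon^2N\to\int_0^Tm_t^{-1}dt\in(0,\infty)$. Together with $(\mathbf H_P)$, this shows that, with probability arbitrarily close to one, $(\bar e,\bar\xi)$ equals one of a fixed number of deterministic sequences of the kind allowed in Proposition 4.3. So the proposition holds at $(\bar e,\bar\xi)$. In (2.4) the term $u_n$ cancels, and
$$\varepsilon^{-1}(\hat\xi^{n,K}-\xi^\star)=(\mathcal I^K)^{-1}M^{n,k}_T+o_{n,k}(1).\tag{4.4}$$
Both limits follow by letting $n\to\infty$ and then $k\uparrow K$. The proposition uses neither $(\mathbf H_\xi)$ nor $(\mathbf H_P)$. In the local case it therefore applies to each approximating model, and the argument above is made on the event of agreement. ∎

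### 4.2. Proof of Theorem 3.2

Finiteness and continuity of $F$ follow from Lemma A.2. Let
$$\psi_t(s,x)=\nabla_\xi\log p_{a_t(\xi)}(s,A_t^{-1}x)\big|_{\xi=\xi^\star}$$
be the score. It is centered and belongs to $L^2(\mu_t)$. For every $\xi$ and $\alpha\ne0$, the polynomial $H_\alpha$ built from $c_t(\xi)$ is centered under the exit law of $c_t(\xi)^{1/2}W$ from $A_tD$. Lemma A.1 allows us to differentiate this identity, which gives $\mu_t[H^k\psi_t^{\mathsf T}]=\mu_t[G^k]$.

By (3.1), $h^k_t$ is thus the projection of $\psi_t$ onto the span of $H^k$. By Lemma A.3, $h^k_t\to\psi_t$ in $L^2(\mu_t)$. Hence $J^\infty_t=F_t$, and for $K=\infty$,
$$\mu_t\big[|\psi_t-h^k_t|^2\big]\le\delta_k.\tag{4.5}$$

Suppose that $v^{\mathsf T}J^k_tv=v^{\mathsf T}F_tv$. Then $v^{\mathsf T}\psi_t$ equals a polynomial $P$, $\mu_t$-a.e. For $\lambda\in\mathbb R^d$ let $\mu^\lambda=e^{\lambda\cdot x-s\lambda^{\mathsf T}c_t\lambda/2}\mu_t$. By Girsanov's theorem this is the exit law with drift $c_t\lambda$. It has mass one for every value of the parameter. Differentiating the mass gives
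$$\mu^\lambda[P]=\tfrac12\lambda^{\mathsf T}\dot c_t[v]\lambda\;\mu^\lambda[s].$$
The left side is bounded in $\lambda$. Indeed $x$ is bounded, and the probability of surviving one unit of time is bounded away from one, uniformly in the drift and the starting point. On the other hand $\mu^\lambda[s]\ge1/(C|\lambda|)$ for large $|\lambda|$, because the drift needs a time of that order to reach the boundary. Letting $\lambda\to\infty$ along rays forces $\dot c_t[v]=0$. ∎

### 4.3. Proof of Theorem 3.3

Take $\mathcal G^n_i=\mathcal F_{\tau_i}$, and write $u=u_n$ and $\xi'=\xi^\star+\varepsilon u$. By Theorem 3.2 and Proposition 4.3, $\mathcal I_n\to\mathcal I$ and $\Delta_n=M_T^{n,k}+o_{n,k}(1)$. This gives the limit of $\Delta_n$ and, with (4.4), part (ii). We turn to the expansion in (i).

**Step 1: the likelihood.** Write $A_i=A(\tau_{i-1},S_{\tau_{i-1}})$ and $y_i=(\theta_i,A_i^{-1}X^i_{\theta_i})\in\mathcal E$. Given the past, and up to time $1/\varepsilon$, the process $A_i^{-1}X^i$ is a diffusion with coefficients
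$$z_i(\xi)=\big(A_i^{-1}c(\cdot,\xi)(A_i^{-1})^{\mathsf T},\ \varepsilon A_i^{-1}b(\cdot)\big).$$
Here the dot stands for $(\tau_{i-1}+\varepsilon^2(s\wedge\varepsilon^{-1}),\,S_{\tau_{i-1}}+\varepsilon A_ix)$.

We use the space $\mathcal B$ and the densities $p_z,g_z$ of Appendix A. Uniformly in $i$ and in the past,
$$\begin{gathered}\|z_i(\xi^\star)-(a_{\tau_{i-1}}(\xi^\star),0)\|_{\mathcal B}\le C\varepsilon,\\ \big\|\varepsilon^{-1}(z_i(\xi')-z_i(\xi^\star))-(u\cdot\nabla_\xi a_{\tau_{i-1}}(\xi^\star),0)\big\|_{\mathcal B}\to0.\end{gathered}\tag{4.6}$$
In the second line, the supremum norm is controlled by the uniform continuity of $\nabla_\xi c$. The Lipschitz constants and the second space derivatives of $z_i(\xi')-z_i(\xi^\star)$ are $O(\varepsilon^2)$.

Let $p_i$ and $p'_i$ be $p_{z_i(\xi^\star)}$ and $p_{z_i(\xi')}$ multiplied by $\mathbf 1_{s\le1/\varepsilon}$. They are the exact conditional densities of $y_i$ on $\{s\le1/\varepsilon\}$. By Lemma A.1, the missing masses are $O(e^{-\rho/\varepsilon})$.

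Put $s_i=\varepsilon^{-2}(T-\tau_{i-1})$. With probability tending to one, no gap between observations exceeds $\varepsilon$. On this event, by the strong Markov property, the likelihood ratio equals
$$\prod_{i<N}\frac{p_i'}{p_i}(y_i)\times\frac{g_{z_N(\xi')}}{g_{z_N(\xi^\star)}}\big(s_N,A_N^{-1}X^N_{s_N}\big).\tag{4.7}$$

**Step 2: the last factor tends to one.** The intervals $(s_i-(\theta_i\wedge1),s_i]$, $i\le N$, are disjoint subsets of $(-1,\infty)$, and $\mathbb E_{i-1}(\theta_i\wedge1)\ge1/C$. Hence
$$\mathbb E\sum e^{-\rho s_i}\le C\,\mathbb E\sum e^{-\rho s_i}(\theta_i\wedge1)\le C.$$
Fix $s_0\in(0,1)$. If $s_N<s_0$ and $n$ is large, then $s_i-s_0<\theta_i<s_i$ for $i=N-1$. By Lemma A.1(i) and Cauchy–Schwarz, $p_i$ gives this event mass at most $C\sqrt{s_0}\,e^{-\rho s_i}$. So $\limsup_n\mathbb P(s_N<s_0)\le C\sqrt{s_0}$.

By Lemma A.1(ii), the probability that $s_0\le s_N\le1/\varepsilon$ and that the last factor differs from one by more than $\delta$ is at most
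$$\delta^{-1}\mathbb E\sum\mathbf 1_{s_i\ge s_0}\big\|(g_{z_i(\xi')}-g_{z_i(\xi^\star)})(s_i,\cdot)\big\|_{L^1(D)}\le C(s_0)\,\varepsilon/\delta.$$
Let $n\to\infty$ and then $s_0\to0$.

**Step 3: expansion of the product.** Let $p_i^0=p_{a_{\tau_{i-1}}(\xi^\star)}$ and $P_i=u^{\mathsf T}h^k_{\tau_{i-1}}$. We regard $P_i$ and $\psi_{\tau_{i-1}}$ as functions on $\mathcal E$ through the map $A_i$. Lemma A.2, (4.6) and compactness give, uniformly in $i$,
$$\Big\|\sqrt{p_i'}-\sqrt{p_i}-\frac\varepsilon2u^{\mathsf T}\psi_{\tau_{i-1}}\sqrt{p_i^0}\Big\|_{L^2(\mathcal E)}=o(\varepsilon).$$
For fixed $k$, Lemma A.1(i) gives $\|P_i(\sqrt{p_i}-\sqrt{p^0_i})\|^2\le\int P_i^2|p_i-p_i^0|\to0$. With (4.5), we obtain
$$\sum\Big\|\sqrt{p_i'}-\sqrt{p_i}-\frac\varepsilon2P_i\sqrt{p_i}\Big\|^2_{L^2(\mathcal E)}\le\varepsilon^2N\big(|u|^2\delta_k+o(1)\big)=o_{n,k}(1).\tag{4.8}$$

Put $\varrho_i=\big(\sqrt{p_i'/p_i}(y_i)-1\big)\mathbf 1_{\theta_i\le1/\varepsilon}$ and $d_i=\varrho_i-\frac\varepsilon2P_i(Y_i)$. By (4.8), $\sum\mathbb E_{i-1}d_i^2=o_{n,k}(1)$. By Lenglart's inequality, the same holds for $\sum d_i^2$ and for $\sum(d_i-\mathbb E_{i-1}d_i)$. Lemma 4.1 now gives
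$$\max_{i\le N}|\varrho_i|=o_{\mathbb P}(1),\qquad\sum\varrho_i^2=\tfrac14u^{\mathsf T}\mathcal Iu+o_{\mathbb P}(1).$$
Also $2\mathbb E_{i-1}\varrho_i=-\|\sqrt{p_i'}-\sqrt{p_i}\|^2+O(e^{-\rho/\varepsilon})$. So (4.8) yields
$$2\sum\mathbb E_{i-1}\varrho_i=-\tfrac14u^{\mathsf T}\mathcal Iu+o_{\mathbb P}(1).$$

By (4.1), $\varepsilon P_i(Y_i)$ is the increment of $u^{\mathsf T}M^{n,k}$ over $[\tau_{i-1},\tau_i]$ plus a term with conditional second moment $O(\varepsilon^4)$. The compensated sum of these terms tends to zero. Hence
$$2\sum(\varrho_i-\mathbb E_{i-1}\varrho_i)=u^{\mathsf T}M^{n,k}_T+o_{n,k}(1)=u^{\mathsf T}\Delta_n+o_{n,k}(1).$$
The last error does not depend on $k$, so it is $o_{\mathbb P}(1)$. The logarithm of (4.7) is $2\sum\varrho_i-\sum\varrho_i^2+o_{\mathbb P}(1)$, and (i) follows.

**Step 4: efficiency.** The inequality in (iii) is the local asymptotic minimax theorem for LAMN families with a.s. positive definite information ([20, Section 5.6]; see also [16]). By (i), (ii) and Le Cam's third lemma, $\varepsilon^{-1}(\hat\xi^{n,\infty}-\xi^\star)-u_n$ converges in law to $\mathcal N(0,\mathcal I^{-1})$ under $\mathbb P^n_{\xi^\star+\varepsilon u_n}$, for every bounded sequence $(u_n)$. This gives equality. ∎

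### 4.4. Proof of Theorem 3.4

Theorem 3.1 applies by Remark 2.2 and Theorem 3.2, with the contrast estimator as pilot. We may localize so that $\omega_t$ is bounded. Put $Q_j=c_t^{-1}(\partial_{\xi_j}c_t)c_t^{-1}$, and let $h^\omega_t$ be the vector of caloric polynomials
$$\omega_t\big(x^{\mathsf T}Q_jx-s\,c_t:Q_j\big),\qquad j=1,\dots,q.$$
By formulas (3.2), (3.5) and (3.12) of [14] and Lemma 4.1(iv),
$$V_T=\Big(\int_0^T\frac{dt}{m_t}\Big)\mathcal H^{-1}\mathcal K\mathcal H^{-1},$$
where
$$\mathcal K=\int_0^T\mu_t[h^\omega_t(h^\omega_t)^{\mathsf T}]\frac{dt}{m_t},\qquad\mathcal H_{jl}=\int_0^T\omega_t\,Q_j:\partial_{\xi_l}c_t\,dt.$$
Our identity (3.1) gives $\mathcal H=\int_0^T\mu_t[h^\omega_t(h^2_t)^{\mathsf T}]m_t^{-1}dt$. With $f_t=\mathcal H^{-1}h^\omega_t-(\mathcal I^2)^{-1}h^2_t$, it follows that
$$\mathcal H^{-1}\mathcal K\mathcal H^{-1}-(\mathcal I^2)^{-1}=\int_0^T\mu_t[f_tf_t^{\mathsf T}]\frac{dt}{m_t}\ge0 .$$
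So $V_T\ge V^{(2)}$. The matrices $\mathcal I^K$ increase with $K$. By Theorem 3.2 and $(\mathbf H_\xi)$, $\mathcal I^\infty-\mathcal I^K$ is positive definite for finite $K$. Inversion reverses these inequalities. ∎

### 4.5. Proof of Theorem 3.5

For a rotation $O$, put
$$Q_t=O^{\mathsf T}c_t^{-1/2}\dot c_t[1]c_t^{-1/2}O,\qquad\gamma_t=\tfrac12(Q_t^{11}-Q_t^{22})+\mathrm iQ_t^{12}.$$
If a symmetric matrix $Q$ is not scalar, then $O\mapsto(O^{\mathsf T}QO)^{12}$ is a nonzero real analytic function on $SO(d)$. By Fubini's theorem, we can thus fix a deterministic $O$ such that $\int_0^T|\gamma_t|^2dt>0$ a.s. on $\Omega_0$.

Take $D$ and $f$ from Lemma C.1. Set $D^{[j]}=OD$ and $K_j=2\vee\deg f$. In the coordinates $O^{\mathsf T}c_t^{-1/2}x$, the measure $\mu_t$ is the exit law of a standard Brownian motion $W$ from $D$, and $\dot c_t[1]$ becomes $Q_t$. In particular $m_t$ is constant.

For real $\vartheta$, the polynomial $h=\operatorname{Re}(e^{\mathrm i\vartheta}f(x_1+\mathrm ix_2))$ is caloric, and $\frac12Q_t:\nabla^2h=\operatorname{Re}(e^{\mathrm i\vartheta}\gamma_tf'')$. With $Z=W^1+\mathrm iW^2$, Itô's formula gives
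$$\mathbb E[\theta f''(Z_\theta)]=\mathbb E\int_0^\theta f''(Z_s)\,ds=\tfrac12\mathbb E[f'(Z_\theta)\bar Z_\theta],\qquad\mu_t[h^2]=\tfrac12\mathbb E|f(Z_\theta)|^2.$$
By (3.1) and Cauchy–Schwarz, the best choice of $\vartheta$ yields
$$J^{K_j}_t\ge\frac{\mu_t[\frac s2Q_t:\nabla^2h]^2}{\mu_t[h^2]}\ge\frac{j|\gamma_t|^2}{100}.$$
Since $V^{(K_j)}=T/\int_0^TJ^{K_j}_tdt$, we may take $\Theta=100T/\int_0^T|\gamma_t|^2dt$. Finally, by [14, (3.13)], $V_T^{opt.}$ is positive and does not depend on the grid. ∎

## Appendix A: Technical results on the exit law

Fix a regular domain $D$ and a ball containing $\bar D$. Let $\mathcal B$ be the Banach space of pairs $z=(a,\beta)$ of functions of $(s,x)$, with $s\ge0$, $x$ in the ball, $a$ symmetric matrix valued and $\beta$ vector valued. The norm is the sum of the supremum norms, the Lipschitz constants and $\|\nabla^2a\|_\infty$. Put $L_z=\frac12a:\nabla^2+\beta\cdot\nabla$. For elliptic $a$, let $X$ be the diffusion with generator $L_z$ started at $0$, and let $\theta$ be its exit time from $D$.

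We use two published facts about a constant positive definite matrix $a$. Both reduce to $a=\mathrm{Id}$ by a linear map, which preserves regularity of the domain, and both are elementary for $d=1$.

- On a bounded Lipschitz domain with a uniform exterior ball condition, the Dirichlet operator $a:\nabla^2$ on $L^2(D)$ has domain $H^2(D)\cap H^1_0(D)$ [1].
- On a bounded connected Lipschitz domain, the law of the exit time and position of $a^{1/2}W$ is equivalent to the reference measure on $\mathcal E$. This is a consequence of the reverse Hölder inequality of [6]. So $p_a>0$ a.e.

**Lemma A.1.** *Let $\mathcal C$ be a compact set of positive definite matrices. There are $\rho>0$ and a neighborhood $\mathcal U$ of $\mathcal C\times\{0\}$ in $\mathcal B$ on which the following hold.*

*(i) The pair $(\theta,X_\theta)$ has a density $p_z$. The map $z\mapsto e^{\rho s}p_z\in L^2(\mathcal E)$ is bounded and smooth, with bounded derivatives of each order.*

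*(ii) For $\bar s\ge s_0>0$, the measure $\mathbb P(X_{\bar s}\in dx,\ \theta>\bar s)$ has a density $g_z(\bar s,\cdot)$. The derivative of $z\mapsto g_z(\bar s,\cdot)\in L^2(D)$ is bounded by $C(s_0)e^{-\rho\bar s}$.*

*Proof.* Let $Q=(0,\bar s)\times D$ and $\mathbb W=H^1(0,\bar s;L^2(D))\cap L^2(0,\bar s;H^2(D))$. Let $\mathbb W_0$ be the subspace with zero lateral trace.

For $z\in\mathcal C\times\{0\}$, the Dirichlet operator $-L_z$ is self-adjoint, with spectrum in $[2\rho,\infty)$ for some $\rho>0$. By the spectral theorem and the first fact, $\partial_s-L_z$ and $\partial_s-L_z-\rho$ are isomorphisms from $\{v\in\mathbb W_0:v(0)=0\}$ onto $L^2(Q)$, with inverses bounded uniformly in $\bar s$. The operator $L_{z'}$ and its formal adjoint $L^*_{z'}$ map $\mathbb W$ to $L^2(Q)$ with norm at most $C\|z'\|_{\mathcal B}$. Neumann series, time reversal and compactness therefore give a neighborhood $\mathcal U$, independent of $\bar s$, with two properties.

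(a) For $f\in\mathcal C_c^\infty(\mathbb R^{1+d})$, the equation $(\partial_s+L_z)u=0$ has a unique solution $u_z\in f+\mathbb W_0$ with $u_z(\bar s)=f(\bar s)$. The map $z\mapsto u_z\in\mathbb W$ is analytic.

(b) For $\phi\in L^2(Q)$, the equation $(-\partial_s+L_z^*)v=\phi$ has a solution $v\in\mathbb W_0$ with $v(0)=0$ and $\|e^{\rho s}v\|_{\mathbb W}\le C\|e^{\rho s}\phi\|_{L^2(Q)}$.

The coefficients are Lipschitz and $D$ satisfies an exterior cone condition. By the boundary Hölder and interior Schauder estimates [19, Chapters III and IV], $u_z$ is continuous on $\bar Q$ and $\mathcal C^{1,2}$ on $[0,\bar s)\times D$. Itô's formula gives $u_z(0,0)=\mathbb Ef(\theta\wedge\bar s,X_{\theta\wedge\bar s})$.

Fix a direction $z'=(a',\beta')$ of norm at most one. Let $u^{(k)}$ be the $k$-th derivative of $u_z$ in this direction. For $k\ge1$ it has zero lateral and terminal values, and
$$(\partial_s+L_z)u^{(k)}=-kL_{z'}u^{(k-1)}.\tag{A.1}$$
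Let $\mathcal E'=(0,\bar s)\times\partial D$, and let $\mathbf n$ be the outer normal. For $u\in\mathbb W$ and $v$ as in (b), Green's formula gives
$$\int_Qu\phi=\int_Qv(\partial_s+L_z)u-\int_D(uv)(\bar s)+\frac12\int_{\mathcal E'}u\,\mathbf n^{\mathsf T}a\nabla v,$$
$$\int_QvL_{z'}u=\int_QuL_{z'}^*v-\frac12\int_{\mathcal E'}u\,\mathbf n^{\mathsf T}a'\nabla v .$$
The $L^2$ norms of the traces $e^{\rho s}\nabla v|_{\mathcal E'}$ and $e^{\rho\bar s}v(\bar s)$ are at most $C\|e^{\rho s}v\|_{\mathbb W}$. Use the first identity for $u^{(k)}$ and the second for $u^{(k-1)}$. Duality and induction yield
$$\|e^{-\rho s}u^{(k)}\|_{L^2(Q)}\le C_k|f|_*,\qquad|f|_*=\|e^{-\rho s}f\|_{L^2(\mathcal E')}+e^{-\rho\bar s}\|f(\bar s)\|_{L^2(D)}.$$

Take cylinders $Q_k=[0,r_k^2]\times\bar B(0,r_k)\subset[0,s_0)\times D$ with $r_k$ strictly decreasing. Let $\|\cdot\|_k$ be the parabolic Hölder norm of order $5/2$ on $Q_k$. The interior Schauder estimate for (A.1) reads
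$$\|u^{(k)}\|_{k+1}\le C\big(\|u^{(k)}\|_{L^2(Q_k)}+k\|u^{(k-1)}\|_k\big).$$
So $\|u^{(k)}\|_{k+1}\le C(k,s_0)|f|_*$, uniformly on $\mathcal U$. These bounds allow Taylor's formula in $z$, valid in $\mathbb W$, to be evaluated at $(0,0)$. Thus $z\mapsto u_z(0,0)$ is smooth, and by polarization its $k$-th derivative has norm at most $C(k,s_0)|f|_*$.

For (i), take $\bar s\ge1$ beyond the support of $f$. For (ii), take $f$ vanishing on the lateral boundary. In each case the Riesz representation theorem and Taylor's formula give the assertion. ∎

**Lemma A.2.** *Let $z_n\to z=(a,0)$ with $a$ constant and positive definite, let $z_n'\to z'$ in $\mathcal B$, and let $0\ne r_n\to0$. Then*
$$\frac{\sqrt{p_{z_n+r_nz_n'}}-\sqrt{p_{z_n}}}{r_n}\to\frac{dp_z[z']}{2\sqrt{p_z}}\quad\text{in }L^2(\mathcal E).$$
*The limit depends continuously on $(a,z')$.*

*Proof.* By Lemma A.1, for some $r_0>0$, the functions $\phi_n(r)=p_{z_n+rz_n'}$ converge to $\phi(r)=p_{z+rz'}$ in $\mathcal C^3([-2r_0,2r_0];L^1(\mathcal E))$. Taylor's formula with integral remainder provides versions that are nonnegative and $\mathcal C^2$ in $r$ for a.e. $y\in\mathcal E$, and that satisfy
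$$\int_{\mathcal E}\|\phi_n(\cdot,y)-\phi(\cdot,y)\|_{\mathcal C^2}\,dy\to0.$$
Any subsequence has a further subsequence along which the integrand tends to zero a.e. and $M(y)=\sup_n\|\phi_n(\cdot,y)\|_{\mathcal C^2}$ is integrable.

For $|r|\le r_0$ and $0<h\le r_0$, nonnegativity at $r\pm h$ gives $|\phi_n'(r)|\le\phi_n(r)/h+Mh/2$. Choosing $h=r_0\sqrt{\phi_n(r)/M}$ gives Glaeser's inequality $|\phi_n'|\le C\sqrt{M\phi_n}$, which is trivial at zeros of $\phi_n$. So the difference quotients are dominated by $C\sqrt M\in L^2(\mathcal E)$. They converge a.e. because $p_z>0$ a.e. This proves the limit.

If $(a_n,z_n')\to(a,z')$, choose $r_n\to0$ such that the quotient at $(a_n,z_n')$ is within $1/n$ of its own limit. The first part then gives continuity. ∎

**Lemma A.3.** *Let $\mu$ be the exit law of $a^{1/2}W$ from a regular domain $D$. The heat polynomials for the matrix $a$, including $H_0=1$, span a dense subspace of $L^2(\mu)$.*

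*Proof.* We may take $a=\mathrm{Id}$. Let $f\in L^2(\mu)$ be orthogonal to all $H_\alpha$. For some $\rho'>0$, the function $\lambda\mapsto\mu[fe^{\lambda\cdot x-s\lambda\cdot\lambda/2}]$ is holomorphic on the star-shaped open set $\{\lambda\in\mathbb C^d:\operatorname{Re}(\lambda\cdot\lambda)>-\rho'\}$. Its Taylor coefficients at $0$ vanish, so it is zero.

Fix $\kappa>0$, and let $\nu$ be the $x$-marginal of $e^{-\kappa^2s/2}f\mu$. This is a finite signed measure on $\partial D$, and $\nu[e^{\lambda\cdot x}]=0$ whenever $\lambda\cdot\lambda=\kappa^2$. Let $\Phi$ be the decaying fundamental solution of $\kappa^2-\Delta$, and put $U=\Phi*\nu$. We show that $U$ vanishes a.e.

*Outside $\bar D$.* For $y=(y_1,y')$ with $y_1>0$, the partial Fourier transform gives
$$\Phi(y)=\frac1{2(2\pi)^{d-1}}\int_{\mathbb R^{d-1}}\frac{\exp\big(-y_1\sqrt{\kappa^2+|\upsilon|^2}+\mathrm i\upsilon\cdot y'\big)}{\sqrt{\kappa^2+|\upsilon|^2}}\,d\upsilon .$$
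So, for large $y_1$, the function $x\mapsto\Phi(y-x)$ on $\partial D$ is a superposition of exponentials $e^{\lambda\cdot x}$ with $\lambda\cdot\lambda=\kappa^2$. Hence $U(y)=0$. The same holds in every direction. The function $U$ is analytic off $\partial D$, and $\mathbb R^d\setminus\bar D$ has no bounded component. Therefore $U=0$ outside $\bar D$.

*On $\partial D$.* By the exterior cone condition, each $y\in\partial D$ is a limit of points $y_l\notin\bar D$ with $|y_l-x|\ge|y-x|/C$ for all $x\in\partial D$. Since $\Phi$ is radially decreasing with at most a power singularity,
$$\Phi(y_l-x)\le C\Phi(y-x),\qquad x\in\partial D.\tag{A.2}$$
By dominated convergence, $U(y)=0$ at every $y\in\partial D$ where $\Phi*|\nu|(y)<\infty$.

*Inside $D$.* For $y\in D$ and $x\notin\bar D$, Itô's formula gives
$$\Phi(y-x)=\mathbb E_y\big[e^{-\kappa^2\theta/2}\Phi(W_\theta-x)\big].$$
This extends to $x\in\partial D$: the right side is finite by Fatou's lemma, and (A.2) then allows dominated convergence. Integrating against $|\nu|$ shows that $\Phi*|\nu|(W_\theta)<\infty$ a.s. Integrating against $\nu$ gives $U(y)=\mathbb E_y[e^{-\kappa^2\theta/2}U(W_\theta)]=0$.

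Thus $\nu=(\kappa^2-\Delta)U=0$ for every $\kappa>0$. Uniqueness of Laplace transforms gives $f\mu=0$. ∎

## Appendix B: Exit grids

*Proof of Proposition 2.1.* For small $\varepsilon$, Itô's formula for $|X^i|^2$ bounds the conditional expectation of the remaining time in a fixed ball by a constant. This gives the exponential moments, and the same argument applies under $\mu_t$. The bound on $\mu_t[s\wedge1]$ follows from $B(0,1/C_0)\subset D_t$ and the condition on the clock.

The other assertions rest on a coupling. Let $V=c^{1/2}W$, with $c$ in a compact set of positive definite matrices. Let $X$ be a continuous process with $\mathbb P(\sup_{s\le L}|X_s-V_s|>\delta)\le\pi$. Let $D,D'\in\mathcal D$ be within distance $\delta$, with $\delta$ small. Put
$$\theta^-=\inf\{s:\delta_D(V_s)\le2\delta\},\qquad\theta^+=\inf\{s:\delta_D(V_s)\le-2\delta\}.$$
Outside an event of probability $\pi+Ce^{-L/C}$, the exit time $\theta$ of $V$ from $D$ and the exit time $\theta'$ of $X$ from $D'$ both lie in $[\theta^-,\theta^+]\subset[0,L]$.

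Let $y\in\partial D$ be nearest to $V_{\theta^-}$. For $4C_0\delta\le r\le1$, the ball $B(y,r)$ contains a ball of radius $r/(2C_0)$ on which $\delta_D\le-2\delta$. Starting at distance $r$ from $y$, the process $V$ hits that ball before reaching distance $2r$ with probability bounded below, by scaling. Apply this for dyadic $r$ up to $\sqrt\delta$. It follows that $V$ leaves $B(y,\sqrt\delta)$ during $[\theta^-,\theta^+]$ with probability at most $C\delta^{\eta_1}$, for some $\eta_1\in(0,1/2]$. The time needed to leave this ball exceeds $\sqrt\delta$ with probability at most $C\sqrt\delta$. Therefore, for all $\zeta\in(0,\infty]$ simultaneously,
$$\big|(\theta\wedge\zeta,V_{\theta\wedge\zeta})-(\theta'\wedge\zeta,X_{\theta'\wedge\zeta})\big|\le C\sqrt\delta,$$
outside an event of probability $\pi+Ce^{-L/C}+C\delta^{\eta_1}$.

Let $\mathcal G^n_i$ be the $\sigma$-field at time $\tau_i$ of the subfiltration enlarged by $U_{n,1},\dots,U_{n,i}$. Given $\mathcal G^n_{i-1}$, the rescaled increments $W$ of $B$ after $\tau_{i-1}$ form a Brownian motion independent of $U_{n,i}$. For $L=\varepsilon^{-1/4}$, Doob's inequality gives
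$$\mathbb E_{i-1}\sup_{s\le L}|X^i_s-c_{\tau_{i-1}}^{1/2}W_s|^2\le C\varepsilon^2L^2.$$
The coupling with $\delta=C\varepsilon^{\eta_0\wedge1/2}$ now proves $(\mathbf H_{\mathcal T})$-2. With $X=c_{t'}^{1/2}W$ and $D'=D_{t'}$ it proves the continuity of $\mu_t$, because the stopped pair is continuous in $\zeta\in[0,\infty]$. ∎

*Localization in the setting of [14, Theorem 3.4].* There $D^n_t=\{x:x^{\mathsf T}\Sigma^n_tx<1\}$, and $\Sigma^n$ converges uniformly, at a polynomial rate $\varepsilon_n^\eta$, to a continuous positive definite process $\Sigma$. The graph of $S$ lies in the relatively open subset of $[0,T]\times\mathbb R^d$ on which $c$ is invertible for all $\xi$. Exhaust this set by compact sets $\mathcal O_l$. Let $T_l$ be the first time, capped at $T$, at which $(t,S_t)$ leaves $\mathcal O_l$ or one of
$$|b_t|,\quad|\Sigma_t|,\quad|\Sigma_t^{-1}|,\quad\sup_n\sup_{r\le t}\varepsilon_n^{-\eta}|\Sigma^n_r-\Sigma_r|$$
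exceeds $l$. These processes are left-continuous, and $\mathbb P(T_l=T)\to1$.

Set the drift to zero from time $T_l$ on, and freeze $\Sigma$ and $\Sigma^n$ at $T_l$, replacing them by $\mathrm{Id}$ on $\{T_l=0\}$. Replace $c$ by $\chi c+(1-\chi)\mathrm{Id}$, where $\chi$ is a smooth cutoff equal to one near $\mathcal O_l$ and compactly supported in the open set. Keep this function constant in time after $T$. The new model satisfies $(\mathbf H_S)$ and, for large $n$, $(\mathbf H_D)$ with $A_t=\Sigma_t^{-1/2}$. By pathwise uniqueness it agrees with the original one on $\{T_l=T\}$.

## Appendix C: Domains with large information

**Lemma C.1.** *Let $d\ge2$ and $j\ge1$. There are a regular domain $D\subset\mathbb R^d$ and a complex polynomial $f$ with $f(0)=0$ such that*
$$\big|\mathbb E[f'(Z_\theta)\bar Z_\theta]\big|^2>\frac j{50}\,\mathbb E|f(Z_\theta)|^2,$$
*where $\theta$ is the exit time of $W$ from $D$ and $Z=W^1+\mathrm iW^2$.*

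*Proof.* First let $d=2$. Consider polynomials $\phi$ with
$$\phi(0)=0,\qquad\phi'(z)=\prod_{l=1}^j\Big(1+\frac{z^{n_l}}6\Big),\qquad n_{l+1}\ge2n_l .$$
Since $\sum_{n_l\le m}n_l\le2m$, we have $\sum_ln_lr^{n_l}\le2r/(1-r)$ for $0\le r<1$. Hence $(1-|z|^2)|z\phi''(z)/\phi'(z)|\le4/5$ on the unit disc $\mathbb D$. By Becker's theorem [3], a bound smaller than one here implies that $\phi|_{\mathbb D}$ extends to a quasiconformal homeomorphism of the plane. Also $\phi'\ne0$ on $\bar{\mathbb D}$. So $\phi$ is injective near $\bar{\mathbb D}$, and $D=\phi(\mathbb D)$ is bounded by an analytic Jordan curve. In particular $D$ is regular.

By conformal invariance, $Z_\theta$ has the law of $\phi(z)$ with $z$ uniform on the unit circle. Write $\phi'=\sum\alpha_lz^l$ and $1/\phi'=\sum\beta_lz^l$. The coefficients are real, and we set them to zero for negative indices. Let $g=\sum_{m\ge1}g_mz^m$ be a polynomial and $f=g\circ\phi^{-1}$. Then
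$$\mathbb E|f(Z_\theta)|^2=\sum_m|g_m|^2,\qquad\mathbb E[f'(Z_\theta)\bar Z_\theta]=\sum_mg_m\,m\lambda_m,\qquad\lambda_m=\sum_{l\ge0}\frac{\alpha_l}{l+1}\beta_{l+2-m}.$$
Only finitely many $\lambda_m$ are nonzero. For $g_m=m\lambda_m$, the ratio $|\mathbb E[f'(Z_\theta)\bar Z_\theta]|^2/\mathbb E|f(Z_\theta)|^2$ equals
$$\mathcal Q(\phi)=\sum_{m\ge1}m^2\lambda_m^2 .$$

Now add a factor, so that $\tilde\phi'=\phi'\cdot(1+z^n/6)$, and let $n\to\infty$. The coefficients $\tilde\beta_l$ of $1/\tilde\phi'$ are bounded uniformly in $l$ and $n$, and they equal $\beta_l$ for $l<n$. We have
$$\tilde\lambda_m=\sum_{l\ge0}\frac{\alpha_l}{l+1}\tilde\beta_{l+2-m}+\frac16\sum_{l\ge0}\frac{\alpha_l}{n+l+1}\tilde\beta_{n+l+2-m}.$$
For fixed $m$, $\tilde\lambda_m\to\lambda_m$. For $m=n+2+k$ with $k\in\mathbb Z$ fixed,
$$m\tilde\lambda_m\to\frac16\sum_l\alpha_l\beta_{l-k}.$$
The last sums are the Fourier coefficients of $\overline{\phi'}/\phi'$ on the circle. This function has modulus one, so their squares add up to one. By Fatou's lemma,
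$$\liminf_{n\to\infty}\mathcal Q(\tilde\phi)\ge\mathcal Q(\phi)+\frac1{36}.$$
Choosing $n_1,\dots,n_j$ successively, we obtain $\mathcal Q(\phi)\ge j/40$. By Runge's theorem, $f$ is a uniform limit near $\bar D$ of polynomials vanishing at $0$. One of them satisfies the stated inequality.

For $d\ge3$, use the regular domain $D\times(-L,L)^{d-2}$. As $L\to\infty$, both expectations tend to their planar values by bounded convergence. The strict inequality therefore holds for large $L$. ∎

## References

[1] V. Adolfsson. $L^2$-integrability of second order derivatives for Poisson's equation in nonsmooth domains. *Math. Scand.*, 70:146–160, 1992.

[2] T. G. Andersen, D. Dobrev, and E. Schaumburg. Duration-based volatility estimation. Working paper, 2008.

[3] J. Becker. Löwnersche Differentialgleichung und quasikonform fortsetzbare schlichte Funktionen. *J. Reine Angew. Math.*, 255:23–43, 1972.

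[4] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 34:305–334, 1987.

[5] G. Dohnal. On estimating the diffusion coefficient. *J. Appl. Probab.*, 24:105–114, 1987.

[6] E. Fabes and S. Salsa. Estimates of caloric measure and the initial-Dirichlet problem for the heat equation in Lipschitz cylinders. *Trans. Amer. Math. Soc.*, 279:635–650, 1983.

[7] M. Fukasawa. Realized volatility with stochastic sampling. *Stochastic Process. Appl.*, 120:829–852, 2010.

[8] M. Fukasawa and M. Rosenbaum. Central limit theorems for realized volatility under hitting times of an irregular grid. *Stochastic Process. Appl.*, 122:3901–3920, 2012.

[9] V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multidimensional diffusion processes. *Ann. Inst. Henri Poincaré Probab. Statist.*, 29:119–151, 1993.

[10] V. Genon-Catalot and J. Jacod. Estimation of the diffusion coefficient for diffusion processes: random sampling. *Scand. J. Statist.*, 21:193–221, 1994.

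[11] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13:203–210, 1963.

[12] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7:899–912, 2001.

[13] E. Gobet, N. Landon, and U. Stazhynski. Central limit theorem for discretization errors based on stopping time sampling. Preprint hal-01879287, 2018.

[14] E. Gobet and U. Stazhynski. Parametric inference for diffusions observed at stopping times. *Electron. J. Stat.*, 14:2098–2122, 2020.

[15] J. Jacod and A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[16] P. Jeganathan. On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A*, 44:173–212, 1982.

[17] B. F. Jones, Jr. An approximation theorem of Runge type for the heat equation. *Proc. Amer. Math. Soc.*, 52:289–292, 1975.

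[18] M. Kessler and M. Sørensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli*, 5:299–314, 1999.

[19] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

[20] L. Le Cam and G. L. Yang. *Asymptotics in Statistics*. Springer, 1990.

[21] Y. Li, P. Mykland, E. Renault, L. Zhang, and X. Zheng. Realized volatility when sampling times are possibly endogenous. *Econometric Theory*, 30:580–605, 2014.

[22] J. A. Londoño. Parametric estimation of diffusion processes sampled at first exit times. *Int. J. Pure Appl. Math.*, 7:449–486, 2003.

[23] T. Newton and J. A. Vega Coso. From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions. arXiv:2612.37289, 2026.

[24] C. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

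[25] Y. Potiron and P. Mykland. Estimation of integrated quadratic covariation with endogenous sampling times. *J. Econometrics*, 197:20–41, 2017.

[26] E. Renault and B. Werker. Causality effects in return volatility measures with random times. *J. Econometrics*, 160:272–279, 2011.

[27] P. C. Rosenbloom and D. V. Widder. Expansions in terms of heat polynomials and associated functions. *Trans. Amer. Math. Soc.*, 92:220–266, 1959.

[28] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pages 928–936, 2003.
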